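# Solving Linear-Quadratic Control Problems with Signatures under Fractional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the signature scheme of Aqsha, Bank and Sánchez-Betancourt for drift-controlled linear-quadratic (LQ) problems converges when the driver is a fractional Brownian motion. The result covers every Hurst index $H\ne1/2$ for one-dimensional noise, and every $H\in(1/4,1)\setminus\{1/2\}$ in higher dimensions. The noise may multiply the state through arbitrary, non-commuting constant matrices. The values converge to the optimum over all square-integrable adapted controls, and the controls converge strongly. The main difficulty is that the cost can be discontinuous in the control. We give a driver whose signature has all the expected growth and density properties, and for which signature controls nevertheless miss the optimal value. For fractional noise we exclude this gap through a controllability theorem that is false for Brownian motion: a state can be steered exactly to zero by an adapted control if and only if it satisfies a non-commutative Kalman condition. We also find the sharp order of the cost of doing so in short time.

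## 1. Introduction

With Brownian noise and deterministic coefficients, an LQ control problem is solved by a Riccati differential equation. With fractional noise, the past helps to predict the future and the state is no longer Markovian. Explicit solutions are known for additive noise [12, 20] and for special problems with state-dependent noise [13, 19]. When several non-commuting matrices multiply the state, even the uncontrolled flow has in general no closed form, and a numerical method is needed.

Aqsha, Bank and Sánchez-Betancourt [1] proposed such a method. They take controls that are linear in the signature of the noise up to level $M$, and they expand the state in the same signature up to level $L$. The cost becomes a convex quadratic polynomial whose coefficients are read off the expected signature. For Brownian noise, they prove that the values converge as $L\to\infty$ and then $M\to\infty$, and that the controls converge weakly. They observe convergence numerically for a scalar fractional driver with $H=1/4$, and they ask in [1, Section 3.5] whether the theorem holds for such drivers.

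In this paper, we answer that question for fractional Brownian motion. Two obstacles are named in [1]: the growth of the signature and the density of signature controls. Both yield to known techniques. There is, however, a third. The conditional second moment of the fractional flow can be unbounded, and then the cost is infinite on a dense set of square-integrable controls. Density of signature controls says nothing about the value in that case. The optimal control might behave like a doubling strategy, which is cheap when carried to its end and expensive whenever it is stopped. This would be a Lavrentiev gap, and we show that it occurs for other drivers.

Our starting point is that fractional noise is partly predictable at every scale. Using the tensor algebra, we turn this into exact controllability. We then stop a given control at the times when its energy crosses a sequence of levels, and return the state to rest. Rare realisations of the noise can make this expensive at a given time. Gaussian concentration shows that, outside a negligible event, they cannot do so at most of these times. Our contributions are the following, under the restrictions on $H$ stated in the abstract.

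1. We characterise the states that adapted controls can steer to zero, and we find the sharp small-time order of the cost (Theorem 3.2).
2. We show that every square-integrable control can be cut off, with vanishing error in both control and state (Theorem 3.4).
3. We prove that the scheme converges, with strong convergence of the controls (Theorem 3.7). We deduce that the first-order condition characterises the optimum among all controls of finite cost (Corollary 3.9).
4. We show by example that signature growth and density alone do not suffice (Proposition 3.10).

As in [1], the control enters the drift only and the limits in $L$ and $M$ are iterated. We do not prove a rate in $M$.

**Related literature.** Convergence of signature controls for rough drivers is proved in [2] under boundedness assumptions that exclude LQ costs. The recent convex framework of [21] assumes a bounded control-to-state map, which is what fails here. Signature methods for tracking fractional Brownian motion are implemented in [17]. The integrability of Gaussian signatures comes from [3, 6], and their $L^p$-universality from [4, 7]. A necessary maximum principle for $H>1/2$ and Hölder controls is given in [18].

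For controllability under Brownian noise, see [23]. The predictability that we exploit is the source of Rogers's arbitrage [24]. Our iteration over shrinking intervals follows the pattern of Lebeau and Robbiano [22], and our cost exponent is a fractional counterpart of Seidman's [25].

Section 2 collects notation and Gaussian tools. Section 3 formulates the problem and proves the results.

## 2. Some notation and tools for fractional signatures

### 2.1. Words and signatures

Let $W=(W^1,\dots,W^D)$ be a two-sided fractional Brownian motion with independent components, realised as the coordinate process on path space $(\Omega,\mathbb P)$. Put $W^0_t=t$ and fix $T>0$. Let $(\mathcal F_t)$ be the completed filtration generated by $(W_s)_{0\le s\le t}$. It is a Brownian filtration [10], and we always take continuous versions of martingales.

**Assumption 2.1.** $H\in(0,1)\setminus\{1/2\}$, and either $H>1/4$ or $D=1$.

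This assumption is in force until Section 3.5. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $|u|_2$ for the pathwise $L^2(\mathrm dt)$ norm. The length of an interval $I$ is $|I|$, and $3I$ is the concentric interval of triple length. Constants $C$ may change from line to line.

A word $w$ in the letters $0,1,\dots,D$ has length $|w|$. If it contains $w_0$ zeros, we set
$$\deg w=w_0+H(|w|-w_0).$$
Let $S_{s,t}=(S^w_{s,t})_w$ be the signature of $(W^0,W)$ on $[s,t]$. For $D\ge2$ it is defined by the canonical geometric lift [9, 15]. For $D=1$ and $w=1^{k_0}01^{k_1}0\cdots01^{k_l}$, it is given for every continuous path by
$$S^w_{s,t}=\int_{s=s_0<s_1<\dots<s_{l+1}=t}\ \prod_{i=0}^l\frac{(W_{s_{i+1}}-W_{s_i})^{k_i}}{k_i!}\,\mathrm ds_1\cdots\mathrm ds_l.\tag{2.1}$$
We denote by $\mathbb T^m$ the Euclidean space with basis the words of length at most $m$, equipped with the truncated concatenation product. Chen's identity reads $S_{s,t}=S_{s,r}S_{r,t}$.

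Let $(\mathcal H,\|\cdot\|)$ be the Cameron–Martin space of $W$. Put
$$q=\max\{1,(H+1/2)^{-1}\}<2,$$
and let $|h|_{q,I}$ be the $q$-variation of $h$ on $I$. If $D=1$, let $|W|_I$ be the oscillation of $W$ on $I$. If $D\ge2$, let it be the homogeneous $\varrho$-variation norm of the lift, where $\varrho>1/H$ is close enough to $1/H$ that $1/\varrho+1/q>1$.

We use three standard facts [15, Chapters 9 and 15], which are elementary for $D=1$. For each $h\in\mathcal H$, almost surely, for all $I\subset[0,T+1]$ and all $s\le t$ in $I$,
$$|S^w_{s,t}|\le C^{|w|}\,|I|^{w_0}\,|W|_I^{|w|-w_0},\tag{2.2}$$
$$|W+h|_I\le C\big(|W|_I+|h|_{q,I}\big).\tag{2.3}$$
Here the lift of $W+h$ is the Young translation of the lift of $W$. Moreover, for $0<\alpha<H$,
$$\mathcal N_\alpha:=1+\sup_{I\subset[0,T+1]}|I|^{-\alpha}|W|_I\quad\text{has moments of all orders.}\tag{2.4}$$

### 2.2. Gaussian tools

For an interval $I$, define
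$$[h]_I^2=c_H\iint_{I^2}\frac{|h_t-h_s|^2}{|t-s|^{2+2H}}\,\mathrm ds\,\mathrm dt\quad(H<\tfrac12),\qquad [h]_I^2=c_H\iint_{I^2}\frac{|\dot h_t-\dot h_s|^2}{|t-s|^{2H}}\,\mathrm ds\,\mathrm dt\quad(H>\tfrac12).$$
By the spectral representation of $W$, the space $\mathcal H$ is the homogeneous Sobolev space of order $H+1/2$, with $h_0=0$. We choose $c_H$ so that $\|h\|=[h]_{\mathbb R}$. For $I=[s,t]$, put $v_I(h)=(h_t-h_s)/|I|$ if $H>1/2$, and $v_I(h)=0$ if $H<1/2$. Finally, set
$$\|h\|_I=[h]_I+|I|^{1-H}|v_I(h)|.$$
Since $|h_t-h_s|\le|t-s|^H\|h\|$, we have $\|h\|_I\le2\|h\|$. Both $[h]_I^2$ and $|h|_{q,I}^q$ are superadditive in $I$.

**Lemma 2.2.** *Let $h\in\mathcal H$, and let $\Delta\subset I$ be compact intervals.*

*(a) We have $|h|_{q,I}\le C|I|^H\|h\|_I$.*

*(b) The path $t\mapsto h_t-v_\Delta(h)t$ has $q$-variation at most $C|I|^{1+H}|\Delta|^{-1}[h]_I$ on $I$.*

*(c) There is a function $\tilde h$ supported in $3I$ such that $\tilde h-h$ is constant on $I$ and $[\tilde h]_{\mathbb R}\le C\|h\|_I$.*

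*Proof.* By scaling, take $|I|=1$. By Poincaré's inequality, $\|h\|_I$ is equivalent to the Sobolev norm of order $H+1/2$ on $I$, modulo constants. Statement (c) follows from the Sobolev extension theorem and a smooth cut-off [11, Section 5], applied to $\dot h$ and then to its primitive when $H>1/2$. Statement (a) is [14, Theorem 2] for $H<1/2$, and is immediate for $H>1/2$.

For $H<1/2$, (b) follows from (a). For $H>1/2$, the seminorm $[\cdot]_I$ ignores affine functions. Hence $h_t-v_I(h)t$ has variation at most $C[h]_I$, and so $|v_\Delta(h)-v_I(h)|\le C[h]_I/|\Delta|$. This gives (b). ∎

Let $\Pi_t$ be the orthogonal projection in $\mathcal H$ whose kernel consists of the functions vanishing on $[0,t]$. For a random variable $F\ge0$ and $h\in\mathcal H$, almost surely,
$$\mathbb E[F\mid\mathcal F_t](\omega+h)=\mathbb E[F(\cdot+\Pi_th)\mid\mathcal F_t](\omega).\tag{2.5}$$
Indeed, translation by $h-\Pi_th$ leaves $\mathcal F_t$-measurable variables unchanged, and the Cameron–Martin density of $\Pi_th$ is $\mathcal F_t$-measurable. If $h$ vanishes on $[0,t]$, its density is independent of $\mathcal F_t$. In that case Cauchy–Schwarz gives
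$$\mathbb E[F(\cdot+h)\mid\mathcal F_t]\le e^{\|h\|^2/2}\,\mathbb E[F^2\mid\mathcal F_t]^{1/2}.\tag{2.6}$$

The next lemma replaces independence of increments.

**Lemma 2.3.** *Let $I_k=[\delta(1-2^{-k}),\delta(1-2^{-k-1})]$ for $k\ge0$. There is $\gamma\ge1$, independent of $\delta>0$, such that*
$$\mathbb E\prod_{k\le l}F_k\le\prod_{k\le l}\|F_k\|_\gamma$$
*whenever each $F_k\ge0$ is a function of the increments of $W$ in $I_k$.*

*Proof.* Suppose that the covariance of finitely many centred jointly Gaussian vectors is at most $\gamma$ times its block diagonal. Then the displayed inequality holds for functions of these vectors [5, Theorem 1(i)]. By martingale convergence and Fatou's lemma, the vectors may be infinite-dimensional.

The covariance condition says that the orthogonal projections onto the Gaussian spaces of increments in the $I_k$ sum to at most $\gamma$ times the identity. The $k$-th projection of $h\in\mathcal H$ depends only on the increments of $h$ in $I_k$. By Lemma 2.2(c), its norm is at most $C\|h\|_{I_k}$. It therefore suffices to show that $\sum_k\|h\|_{I_k}^2\le C\|h\|^2$.

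Superadditivity handles the terms $[h]_{I_k}^2$. If $H>1/2$, the normalised increments over $I_k$ and $I_l$ have correlation at most $C2^{-(1-H)|k-l|}$. Their Gram matrix is thus bounded on $\ell^2$, which handles the remaining terms. ∎

We need Gaussian concentration with countably many translations, so that null sets can be discarded. Let $\mathcal D$ be the rational span of an orthonormal basis of $\mathcal H$.

**Lemma 2.4.** *If $E$ is Borel, $\mathbb P(E)\ge1/2$ and $\rho\ge2$, then the union of the sets $E+h$ over $h\in\mathcal D$ with $\|h\|\le\rho$ has probability at least $1-e^{-(\rho-2)^2/2}$.*

*Proof.* The Borel function $F(\omega)=\rho\wedge\inf\{\|h\|:h\in\mathcal D,\ \omega-h\in E\}$ is $1$-Lipschitz along $\mathcal D$. Its conditional expectations given finitely many Gaussian coordinates therefore have $1$-Lipschitz versions. Finite-dimensional concentration passes to the limit and gives $\mathbb P(\pm(F-\mathbb EF)\ge r)\le e^{-r^2/2}$. Since $F=0$ on $E$, we get $\mathbb EF\le2$. The claim follows by estimating $\mathbb P(F\ge\rho)$. ∎

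### 2.3. Growth of the signature

For $\lambda\ge1$, define
$$\Xi_\lambda(I)=\sup_{s\le t\text{ in }I}\ \sum_w\lambda^{|w|}|S^w_{s,t}|.$$
The following is the argument of Cass, Litterer and Lyons [3], in the form we need.

**Lemma 2.5.** *For each $\lambda$ there are a constant $C$ and an $\mathcal F_{T+1}$-measurable $\Upsilon_\lambda\ge1$ with moments of all orders such that, for each $h\in\mathcal H$, almost surely,*
$$\Xi_\lambda(I)(\omega+h)\le\Upsilon_\lambda(\omega)\exp\big(C|h|_{q,I}^q\big)\qquad\text{for all }I\subset[0,T+1].$$

*Proof.* By (2.2) and (2.3), there is $\theta>0$ such that the left side is at most $2$ whenever $|I|$, $|W|_I$ and $|h|_{q,I}$ are at most $\theta$. Let $\nu$ be the least size of a partition of $[0,T+1]$ into intervals satisfying the first two conditions. By Chen's identity, $\Xi_\lambda$ is submultiplicative over adjacent intervals. Refining the partition according to $h$ bounds the left side by $2^{\nu+1+\theta^{-q}|h|_{q,I}^q}$.

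Take $E=\{\mathcal N_{H/2}\le C\}$ with $\mathbb P(E)\ge1/2$. By (2.3) and Lemma 2.2(a), we have $\nu\le C(1+\|h\|^q)$ almost surely on $E+h$. Lemma 2.4 gives $\mathbb P(\nu>r)\le Ce^{-r^{2/q}/C}$. As $q<2$, we may take $\Upsilon_\lambda=2^{\nu+1}$. ∎

For each fixed $m$ we also have
$$\sup_{s\le t\text{ in }I}\sum_{|w|>m}\lambda^{|w|}|S^w_{s,t}|\le C\,(|I|+|W|_I)^{m+1}\,\Xi_\lambda(I).\tag{2.7}$$
This follows from (2.2) when $|I|+|W|_I$ is small, and is trivial otherwise.

## 3. Problem formulation and results

We first recall the scheme. We then prove the controllability theorem, use it to cut off controls, and deduce convergence.

### 3.1. The controlled system and the truncated cost

Let $\mathcal A^p$ be the space of progressively measurable $\mathbb R^K$-valued processes on $[0,T]$ with $|u|_2\in L^p$. The admissible controls are $\mathcal A=\mathcal A^2$. The state takes values in $\mathbb R^N$ and follows
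$$\mathrm dX^u_t=b\,u_t\,\mathrm dt+\sum_{i=0}^D(\sigma_i+A_iX^u_t)\circ\mathrm dW^i_t,\qquad X^u_0=x_0,\tag{3.1}$$
with constant coefficients and pathwise (geometric) integrals. To avoid a trivial case, we take $b\neq0$.

For $w=i_1\cdots i_k$, write $A_w=A_{i_k}\cdots A_{i_1}$. The flow of the homogeneous equation is $\Phi_{s,t}=\sum_wS^w_{s,t}A_w$. The solution of (3.1) is $X^u=X^0+Z^u$, where
$$X^0_t=\Phi_{0,t}x_0+\sum_{i,w}S^{iw}_{0,t}A_w\sigma_i,\qquad Z^u_t=\int_0^t\Phi_{s,t}\,b\,u_s\,\mathrm ds.\tag{3.2}$$
From now on, $\Xi=\Xi_\lambda$ with $\lambda=1+\max_i|A_i|$. Thus $|\Phi_{s,t}|\le\Xi([s,t])$, and $\sup_t|X^0_t|$ has moments of all orders.

The cost is
$$J(u)=\mathbb E\Big[\int_0^T\!\big(X_t^\top Q(t)X_t+u_t^\top R(t)u_t+2f(t)^\top X_t+2g(t)^\top u_t\big)\mathrm dt+X_T^\top\bar QX_T+2\bar f^\top X_T\Big],$$
where $X=X^u$. As in [1], the functions $Q,R,f,g$ are polynomials, $Q(t)$ and $\bar Q$ are symmetric positive semidefinite, and $R(t)$ is symmetric positive definite on $[0,T]$. Expanding around $X^0$ gives
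$$J(u)=J(0)+2J_1(u)+\|u\|_J^2,\tag{3.3}$$
where
$$\|u\|_J^2=\mathbb E\Big[\int_0^T\big(|Q^{1/2}Z^u_t|^2+|R^{1/2}u_t|^2\big)\mathrm dt+|\bar Q^{1/2}Z^u_T|^2\Big]\in[0,\infty].$$
We have $\sup_t|Z^u_t|\le C\,\Xi([0,T])\,|u|_2$. Hence the linear functional $J_1$ is bounded on $\mathcal A$, and $\|\cdot\|_J$ is a continuous norm on $\mathcal A^4$.

A tensor $\mathtt u=(\mathtt u^w)_{|w|\le M}\in(\mathbb T^M)^K$ defines the signature control $u_t=\sum_w\mathtt u^wS^w_{0,t}$. These controls, over all $M$, form the space $\mathcal A_{\rm Sig}\subset\mathcal A^4$. The state tensor of [1] is given by
$$\mathtt X^{\varnothing}=x_0,\qquad\mathtt X^{wi}=A_i\mathtt X^w+\mathbf 1_{\{w=\varnothing\}}\sigma_i+\mathbf 1_{\{i=0\}}\,b\,\mathtt u^w.\tag{3.4}$$
The truncated cost $J^L(\mathtt u)$ is obtained from $J(u)$ by replacing $X_t$ with $\sum_{|w|\le L}\mathtt X^wS^w_{0,t}$. By the shuffle identity, it equals the pairing with $\mathbb E[S_{0,T}]$ that is minimised in [1]. It is a quadratic polynomial in $\mathtt u$.

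**Remark 3.1.** The cost need not be finite on $\mathcal A$. Take $\mathrm dX=u\,\mathrm dt+X\circ\mathrm dW$, $x_0=0$, $T=2$ and $\bar Q=1$. For $u=\xi\mathbf 1_{[1,2]}$ with $\xi\in L^2(\mathcal F_1)$, Jensen's inequality gives
$$\mathbb E[X_2^2]\ge\mathbb E[\xi^2e^{2\zeta}],\qquad\zeta=\mathbb E\Big[\int_1^2(W_2-W_s)\,\mathrm ds\,\Big|\,\mathcal F_1\Big].$$
Since $H\ne1/2$, the Gaussian variable $\zeta$ is correlated with $W_1$, and so is unbounded. Thus $J(u)=\infty$ for some $\xi$. The controls of finite cost form a proper linear subspace, whose complement is dense in $\mathcal A$.

### 3.2. Null controllability of the state

Let $\mathcal R$ be the span of the ranges of all the matrices $A_wb$. Let $d$ be the least number such that the words with $\deg w\le d$ already give this span. Words of length at most $N-1$ suffice, so $d\le N-1$.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $p\in[2,\infty)$ and $\delta\in(0,1]$. There is a progressively measurable process $U$ on $[0,\delta]$, with values in the linear maps $\mathcal R\to\mathbb R^K$, such that almost surely*
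$$\Phi_{0,\delta}x+\int_0^\delta\Phi_{s,\delta}\,b\,U_sx\,\mathrm ds=0\qquad\text{for all }x\in\mathcal R,\tag{3.5}$$
*and $\big\||U|_2\big\|_p\le C_p\,\delta^{-d-1/2}$. Every $U$ satisfying (3.5) has $\big\||U|_2\big\|_2\ge C^{-1}\delta^{-d-1/2}$. No state outside $\mathcal R$ can be steered to zero in this homogeneous system.*

The statement fails for $H=1/2$. For $\mathrm dX^1=u\,\mathrm dt$, $\mathrm dX^2=X^1\circ\mathrm dW$, we have $\mathcal R=\mathbb R^2$, but $X^2$ is a martingale.

We begin with approximate controllability in the tensor algebra.

**Lemma 3.3.** *Let $m\ge1$ and $p\in[2,\infty)$. The variables $\int_0^1u_sS_{s,1}\,\mathrm ds$, with $u$ scalar, bounded and progressively measurable, are dense in $L^p(\mathcal F_1;\mathbb T^m)$.*

*Proof.* Let $\zeta\in L^{p/(p-1)}(\mathcal F_1;\mathbb T^m)$ annihilate these variables, and put $Y^w_s=\langle\zeta,wS_{s,1}\rangle$. For some $r>1$, each $Y^w$ is continuous from $[0,1]$ to $L^r$. Call $w$ *null* if $\mathbb E[Y^w_s\mid\mathcal F_s]=0$ for all $s\in(0,1)$. Testing with $u=F\mathbf 1_{(s,s+\delta]}$, where $F\in L^\infty(\mathcal F_s)$, and letting $\delta\to0$ shows that the empty word is null.

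Suppose that $w$ is null. Chen's identity gives the finite sum $Y^w_s=\sum_vS^v_{s,s+\delta}Y^{wv}_{s+\delta}$. For every $\mathcal F_s$-measurable $F$ with moments of all orders, it follows that
$$\sum_{v\ne\varnothing}\mathbb E\big[F\,S^v_{s,s+\delta}\,Y^{wv}_{s+\delta}\big]=0.\tag{3.6}$$
By scaling, $S^v_{s,s+\delta}$ is of order $\delta^{\deg v}$ in every $L^p$.

Fix $j\in\{1,\dots,D\}$, and take $F=F_0\,\delta^{-H}(W^j_s-W^j_{s-\delta})$ with $F_0\in L^\infty(\mathcal F_s)$. Divide (3.6) by $\delta^H$ and let $\delta\to0$. Only the one-letter words $v=i\ge1$ can contribute.

The Gaussian vector $\delta^{-H}(W_s-W_{s-\delta},\,W_{s+\delta}-W_s)$ has a fixed law, and its covariance with each $W_t$ tends to zero. Testing against cylinder functions shows that
$$\delta^{-2H}(W^j_s-W^j_{s-\delta})(W^i_{s+\delta}-W^i_s)\longrightarrow\mathbf 1_{\{i=j\}}(2^{2H-1}-1)$$
weakly in $L^{r/(r-1)}$. We obtain $(2^{2H-1}-1)\,\mathbb E[F_0Y^{wj}_s]=0$. Since $H\ne1/2$, the word $wj$ is null.

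Repeating this, $wv$ is null for every word $v$ without zeros. The corresponding terms of (3.6) vanish, because $FS^v_{s,s+\delta}$ is $\mathcal F_{s+\delta}$-measurable. Every other term except $v=0$ has $\deg v\ge1+H$. Taking $F=F_0$, dividing by $\delta$ and letting $\delta\to0$ shows that $w0$ is null.

Thus every word is null. Letting $s\uparrow1$ gives $\zeta=0$, and the Hahn–Banach theorem concludes the proof. ∎

*Proof of Theorem 3.2.* **Step 1: a family of norms.** Choose $m$ with $H(m+1)\ge d+1$. For $\xi\in(\mathbb T^m)^K$, put
$$\pi_\delta\xi=\sum_{|w|\le m}\delta^{\deg w}A_wb\,\xi^w.$$
This map is onto $\mathcal R$. Let $\pi_\delta^+$ be its linear right inverse of minimal norm, and set $|x|_\delta=|\pi_\delta^+x|$. For $\delta\le1$,
$$C^{-1}|x|\le|x|_\delta\le C\delta^{-d}|x|,\qquad|x|_{\delta/2}\le2^m|x|_\delta.\tag{3.7}$$

**Step 2: contraction on one interval.** Lemma 3.3 gives a bounded progressively measurable process $V$ of linear forms on $\mathbb T^m$ such that the random linear map
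$$\Psi\xi=\xi S_{0,1}+\int_0^1(V_s\xi)S_{s,1}\,\mathrm ds$$
satisfies $\||\Psi|\|_{\gamma p}\le2^{-m-2}$. Here $\gamma$ comes from Lemma 2.3. We let $V$ and $\Psi$ act componentwise on $(\mathbb T^m)^K$.

Consider an interval $[s_0,s_0+\delta]$. A tilde denotes evaluation at the fractional Brownian motion $\delta^{-H}(W_{s_0+\delta\,\cdot}-W_{s_0})$. Starting from $x\in\mathcal R$, use the control $u_{s_0+\delta s}=\delta^{-1}\tilde V_s\xi$ with $\xi=\pi_\delta^+x$. Then $|u|_2\le C\delta^{-1/2}|x|_\delta$.

Expand the flow in the terminal state $x'\in\mathcal R$. The words of total length at most $m$ contribute exactly $\pi_\delta\tilde\Psi\xi$. The others contribute at most $C\delta^{H(m+1)}\tilde\Xi([0,1])|\xi|$. By (3.7),
$$|x'|_{\delta/2}\le G\,|x|_\delta,\qquad G=2^m\big(|\tilde\Psi|+C\delta\,\tilde\Xi([0,1])\big).$$
There is $\delta_0>0$ such that $\|G\|_{\gamma p}\le1/2$ for all $\delta\le\delta_0$.

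**Step 3: iteration.** It suffices to construct $U$ for $\delta\le\delta_0$. Apply Step 2 successively on the intervals $I_k$ of Lemma 2.3. The resulting control is adapted and linear in $x$. Each factor $G_k$ depends only on the increments in $I_k$, so $\|G_0\cdots G_{k-1}\|_p\le2^{-k}$. Therefore
$$\big\||U|_2\big\|_p\le C\delta^{-d}\sum_k|I_k|^{-1/2}2^{-k}\le C\delta^{-d-1/2}.$$
The states at the endpoints of the $I_k$ tend to zero almost surely, which proves (3.5).

**Step 4: the converse statements.** Choose a unit vector $x\in\mathcal R$ orthogonal to the range of $A_wb$ whenever $\deg w<d$. The series for $\Phi_{0,s}^{-1}$ is that for $\Phi_{0,s}$ with reversed words and alternating signs. Hence $\sup_{s\le\delta}|x^\top\Phi_{0,s}^{-1}b|$ has $L^2$ norm at most $C\delta^d$. By (3.5),
$$1=-\int_0^\delta x^\top\Phi_{0,s}^{-1}b\,U_sx\,\mathrm ds,$$
and Cauchy–Schwarz gives the lower bound. Finally, the flow and its inverse preserve $\mathcal R$, so every state that can be steered to zero lies in $\mathcal R$. ∎

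We will also apply Theorem 3.2 to the system on $\mathbb T^m$ with $A_i\xi=\xi i$ and $b=\varnothing$. For this system $\mathcal R=\mathbb T^m$. We obtain a process $U^\circ$ with $|U^\circ|_2\in L^p$ and
$$\xi S_{0,1}+\int_0^1(U^\circ_s\xi)S_{s,1}\,\mathrm ds=0\qquad\text{for all }\xi\in\mathbb T^m.\tag{3.8}$$
We regard $U$ and $U^\circ$ as non-anticipative Borel functionals of the path.

### 3.3. Cutting off a square-integrable control

The following theorem is the core of the paper. It does not involve the cost.

**Theorem 3.4.** *Let Assumption 2.1 hold, and let $u\in\mathcal A$. There are controls $u^n\in\mathcal A^4$ and progressively measurable processes $\chi^n$ with values in $[0,1]$ such that $\mathbb P(\chi^n\equiv1)\to1$ and*
$$\mathbb E\Big[|u^n-\chi^nu|_2^2+\sup_{t\le T}|Z^{u^n}_t-\chi^n_tZ^u_t|^2\Big]\longrightarrow0.$$

We fix the following parameters, in this order:

- an integer $\kappa>2/(1-H)$, and $a=N(\kappa+1/H)$;
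- $\beta=\min\{H/2,(2-q)/(4q)\}$, and an integer $m$ with $(m+1)\beta\ge a$;
- $\varepsilon=\min\{H,1/(100(m+1))\}$, and $\alpha\in[H/2,H)$ with $2a(H-\alpha)\le\varepsilon$;
- $p\ge100$ with $\varepsilon p>12(2a+\kappa+2)$.

The processes $U$ and $U^\circ$ are chosen for these values of $p$ and $m$. Below, $n$ is a large even integer, and constants do not depend on it.

#### 3.3.1. Plans for returning to rest

We describe a finite list of ways to bring the state back to zero. Take a scale $r=2^in^{-2a}\le20T/n$ and a position $lr\le T$, where $i,l\ge0$ are integers. Put
$$I=[lr,(l+2)r],\qquad I^+=[lr,(l+3)r],\qquad I^{++}=[lr,(l+3)r+n^{-1/H}].$$
These intervals lie in $[0,T+1]$. Divide $I^+\setminus I$ into $\lceil n^\varepsilon\rceil$ equal cells, and $I^{++}\setminus I^+$ into $n^\kappa$ equal cells. A cell is *inner* if it is neither the first nor the last of its division.

A *short plan* consists of such an interval $I$ with $r=n^{-2a}$, and an inner cell $\Delta_2$ of $I^{++}\setminus I^+$. A *long plan* has $r>n^{-2a}$. Besides $I$ and $\Delta_2$, it specifies an inner cell $\Delta_1$ of $I^+\setminus I$ and a slope $z\in\mathbb Z^D$ with $|z|\le n^{2a+3}$.

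On $\Delta_1$ we will cancel the first $m$ tensor levels of the state, which is cheap. On $\Delta_2$ we will remove the small remainder exactly. The slope compensates for the trend caused by long memory when $H>1/2$.

Let $\iota$ be a smooth compactly supported function with $\iota_t=t$ on $[0,T+1]$, and write $\delta=|\Delta_1|$. Let $\Theta_1$ be $|U^\circ|_2$ evaluated at the rescaled increments of $W$ in $\Delta_1$. Let $\Theta_2$ be $n^{-a}|U|_2$, where $U$ is the control of Theorem 3.2 run on $\Delta_2$. Since $|\Delta_2|^{-d-1/2}\le n^a$, we have $\|\Theta_1\|_p+\|\Theta_2\|_p\le C$.

For a short plan, define
$$\Gamma=C\,\Xi(I^{++})^4(1+\Theta_2).$$
For a long plan, put $\Lambda=r/\delta+\delta^{-H}|W-z\iota|_{I^+}$ and define
$$\Gamma=C\,\Xi(I^{++})^4(1+\Theta_2)\big(1+\Theta_1(\cdot-z\iota)\big)\Lambda^{m+1}\Big(1+n^a\big(r+|W|_{I^+}\big)^{m+1}\Big).\tag{3.9}$$
By the Cameron–Martin theorem and Hölder's inequality, $\Gamma\in L^8$.

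**Lemma 3.5.** *For a suitable constant in the definition of $\Gamma$, the following holds. Fix a plan, a control $u\in\mathcal A$ and stopping times $\tau'\le\tau$. On the event $\{[\tau',\tau]\subset I\cap[0,T]\}$, there is a progressively measurable control $c$ on $[0,T+1]$, vanishing up to $\tau$, such that $y_t=\Phi_{\tau,t}Z^u_\tau+Z^c_t$ satisfies*
$$|c|_2+\sup_{\tau\le t\le T+1}|y_t|\le\Gamma\,\big(|u\mathbf 1_{[\tau',\tau]}|_2+n^a|Z^u_{\tau'}|\big).$$

*Proof.* Write $e=|u\mathbf 1_{[\tau',\tau]}|_2$, $x=Z^u_{\tau'}$ and $\Xi=\Xi(I^{++})$. All states below lie in $\mathcal R$.

In either type of plan, we use $U$ on $\Delta_2$ to steer the current state $x'$ to zero, where it then stays. The control and the state on $\Delta_2$ have size at most $C\Xi n^a(1+\Theta_2)|x'|$. For a short plan, no other control is used. Then $|x'|\le C\Xi(|x|+n^{-a}e)$, which proves the claim.

For a long plan, write $\Delta_1=[s_0,s_1]$. Let $\hat S$ be the signature of the path $(t/\delta,\ \delta^{-H}(W_t-zt))$. For $t\in\Delta_1$, let $\hat U_t$ be $U^\circ_{(t-s_0)/\delta}$ evaluated at the rescaled increments of $W-z\iota$ in $\Delta_1$. For $s\in I$, define
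$$\varphi(s,t)=\delta^{-1}\hat U_t\hat S_{s,s_0}.$$
The law of $W-z\iota$ is equivalent to $\mathbb P$, so (3.8) applies and gives $\hat S_{s,s_1}+\int_{\Delta_1}\varphi(s,t)\hat S_{t,s_1}\mathrm dt=0$ in $\mathbb T^m$. An invertible linear change of the letters maps $\hat S$ to $S$ and preserves levels. Consequently,
$$S^w_{s,s_1}+\int_{\Delta_1}\varphi(s,t)S^w_{t,s_1}\,\mathrm dt=0\qquad\text{for }|w|\le m.\tag{3.10}$$

On $\Delta_1$, use the adapted control $c'_t=\int_{\tau'}^\tau\varphi(s,t)u_s\,\mathrm ds$. By (2.2), $|\hat S_{s,s_0}|\le C\Lambda^m$ in $\mathbb T^m$. Hence
$$|c'|_2\le C(r/\delta)^{1/2}\,\Theta_1(\cdot-z\iota)\,\Lambda^me\le C\,\Theta_1(\cdot-z\iota)\,\Lambda^{m+1}e.$$
Up to time $s_1$ we have $|y_t|\le C\Xi(|x|+e+|c'|_2)$. At time $s_1$, identity (3.10) cancels all words of length at most $m$ in the joint contribution of $u\mathbf 1_{[\tau',\tau]}$ and $c'$. By (2.7),
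$$|y_{s_1}|\le\Xi|x|+C\Xi\,(r+|W|_{I^+})^{m+1}(e+|c'|_2).$$
Between $\Delta_1$ and $\Delta_2$ the state grows by at most a factor $\Xi$. Combining these bounds with the one on $\Delta_2$ gives (3.9). ∎

#### 3.3.2. Cheap plans are available at most times

The exceptional event in the next proposition has to be extremely unlikely, since it will be weighed against energies of size $n^{Cn}$.

**Proposition 3.6.** *For large $n$ there is an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\le e^{-n(\log n)^2/4}$ on which the following hold for all $0=t_0\le t_1\le\dots\le t_n\le T$.*

*(a) $\prod_{j=1}^n\Xi([t_{j-1},t_j])\le n^{n/10}$.*

*(b) For at least $3n/4$ indices $j$, there is a plan with $[t_{j-1},t_j]\subset I$ and $\mathbb E[\Gamma^2\mid\mathcal F_{t_j}]\le\sqrt n$.*

*Proof.* **Step 1: the event.** Put $\Upsilon=\Upsilon_\lambda^4\mathcal N_\alpha^{2m+2}$. Let $E_n$ be a Borel version of the event that $\sup_t\mathbb E[F\mid\mathcal F_t]\le n^\varepsilon$ for $F=\Upsilon^6$, and for $F=(1+\Theta_1)^{12}$ and $F=(1+\Theta_2)^{12}$ on every cell. There are at most $n^{2a+\kappa+1}$ cells. Doob's inequality and the choice of $p$ give $\mathbb P(E_n)\to1$.

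Let $\Omega_n$ be the union of the sets $E_n+h$ over $h\in\mathcal D$ with $\|h\|\le\sqrt n\log n$. Lemma 2.4 gives the probability bound.

There are finitely many plans, their intervals are closed, and the martingales in (b) are continuous. It therefore suffices to prove (b) for $t_j\in T\mathbb Q$. Only countably many almost sure relations are then used below, and we remove their exceptional sets from $\Omega_n$.

Fix a point $\omega+h\in\Omega_n$ with $\omega\in E_n$. By Lemma 2.5 and superadditivity, the product in (a) is at most $n^{\varepsilon n}\exp(C\|h\|^q)$. Since $q<2$, this proves (a).

By (2.5), the conditional expectation in (b) at $\omega+h$ equals
$$\mathbb E[\Gamma^2(\cdot+k_j)\mid\mathcal F_{t_j}](\omega),\qquad k_j=\Pi_{t_j}h.$$
We show that $k_j$ is small near $t_j$ for most $j$.

**Step 2: discarding indices.** Discard the at most $n/10$ indices with $t_j-t_{j-1}>10T/n$. For each remaining index, take the smallest scale $r\ge t_j-t_{j-1}$ and $l=\lfloor t_{j-1}/r\rfloor$. This defines $I_j\supset[t_{j-1},t_j]$.

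Call $j$ *long* if $r>n^{-2a}$. In that case $t_j-t_{j-1}>r/2$, so at most two long indices share the same pair $(r,l)$. Sorting by $r$ and by $l$ modulo $3$, we split the long indices into $O(\log n)$ families, within each of which the intervals $I_j^+$ have disjoint interiors.

Let $t_j^+$ be the right endpoint of $I_j^+$, and put $h_j=(\Pi_{t_j^+}-\Pi_{t_j})h$. Then $k_j=h-h_j$ on $I_j^+$. Within a family, the $h_j$ are mutually orthogonal projections of $h$. Summing over the long indices, we obtain
$$\sum_j\big([h]_{I_j^+}^2+\|h_j\|^2\big)\le Cn(\log n)^3,\qquad\sum_j|h|_{q,I_j^+}^q\le Cn^{q/2}(\log n)^3.$$
Since $q/2+\beta q<1$, all but $o(n)$ long indices satisfy $[h]_{I_j^+}+\|h_j\|\le n^{\varepsilon/4}$ and $|h|_{q,I_j^+}\le n^{-\beta}$. Discard the others. Lemma 2.2(a) gives $|h_j|_{q,I_j^+}\le Cn^{-H+\varepsilon/4}$. Hence every retained long index satisfies
$$[k_j]_{I_j^+}\le n^{\varepsilon/4},\qquad|k_j|_{q,I_j^+}\le Cn^{-\beta}.\tag{3.11}$$
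In total, at least $3n/4$ indices are retained. Fix one, and write $k=k_j$ and $I=I_j$.

**Step 3: choosing the plan.** Since $\|k\|\le n$, Lemma 2.2(a) bounds the $q$-variation of $k$ by a constant on every interval of length at most $4n^{-1/H}$. Together with (3.11) in the long case, this gives $|k|_{q,I^{++}}\le C$.

Among the $n^\kappa$ cells $\Delta$ of $I^{++}\setminus I^+$, at most $n^2$ have $[k]_\Delta>1$. If $H>1/2$, then $q=1$, and at most $C|\Delta|^{-H}=Cn^{\kappa H+1}$ cells have $|\Delta|^{1-H}|v_\Delta(k)|>1$. Both counts are $o(n^\kappa)$. We can thus choose an inner cell $\Delta_2$ with $\|k\|_{\Delta_2}\le2$.

In the long case, (3.11) shows that at most $n^{\varepsilon/2}$ cells of $I^+\setminus I$ have $[k]_\Delta>1$. Choose an inner cell $\Delta_1$ with $[k]_{\Delta_1}\le1$, and let $z$ be a lattice point nearest to $v_{\Delta_1}(k)$. This slope is allowed because $|v_{\Delta_1}(k)|\le n/\delta$, and it is zero if $H<1/2$. Using Lemma 2.2(b), we get
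$$\|k-z\iota\|_{\Delta_1}\le C,\qquad|k-z\iota|_{q,I^+}\le Cn^{2\varepsilon}r^H.\tag{3.12}$$

**Step 4: the cost of the plan.** We treat a long plan, as a short one only omits factors. Lemma 2.5 gives $\Xi(I^{++})(\cdot+k)\le C\Upsilon_\lambda$. From (2.3), (2.4) and (3.11),
$$r+|W+k|_{I^+}\le C\mathcal N_\alpha n^{-\beta}.$$
From (3.12), together with $r/\delta\le2n^\varepsilon$ and $r^{\alpha-H}\le n^\varepsilon$,
$$\Lambda(\cdot+k)\le C\mathcal N_\alpha n^{3\varepsilon}.$$
As $(m+1)\beta\ge a$, these estimates give
$$\Gamma(\cdot+k)\le Cn^{3(m+1)\varepsilon}\,\Upsilon\,\big(1+\Theta_2(\cdot+k)\big)\big(1+\Theta_1(\cdot+k-z\iota)\big).$$

Each $\Theta_i$ depends only on the increments in $\Delta_i$. By Lemma 2.2(c), its translation can be replaced by one of norm at most $C$ that is supported in $3\Delta_i\subset[t_j,\infty)$. By (2.6) and the definition of $E_n$, the last two factors have conditional sixth moments at most $Cn^{\varepsilon/2}$ at $\omega$. The conditional Hölder inequality now yields
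$$\mathbb E[\Gamma^2(\cdot+k)\mid\mathcal F_{t_j}](\omega)\le Cn^{6(m+1)\varepsilon+\varepsilon}\le\sqrt n.\qquad∎$$

#### 3.3.3. Averaging over energy levels

*Proof of Theorem 3.4.* Write $Z=Z^u$ and $e_j=n^{(2a+2)j}$. Let $\tau_0=0$. For $1\le j\le n$, let $\tau_j$ be the first $t\le T$ with $\int_0^t|u_s|^2\mathrm ds\ge e_j$, and let $\tau_j=\infty$ if there is none. Call $j$ *good* if

- $\tau_j\le T$;
- $|Z_{\tau_{j-1}}|\le n\sqrt{e_{j-1}}$;
- some plan satisfies $[\tau_{j-1},\tau_j]\subset I$ and $\mathbb E[\Gamma^2\mid\mathcal F_{\tau_j}]\le\sqrt n$.

This event belongs to $\mathcal F_{\tau_j}$.

We claim that on $\Omega_n\cap\{\tau_n\le T\}$ at least $n/2$ indices are good. Put $\rho_j=\max\{1,|Z_{\tau_j}|/\sqrt{e_j}\}$, so that $\rho_0=1$. By (3.2),
$$\rho_j\le C\,\Xi([\tau_{j-1},\tau_j])\max\{1,\rho_{j-1}/n\}.$$
Let $n'$ be the number of indices with $\rho_{j-1}>n$. Multiplying the ratios $\rho_j/\rho_{j-1}$ and using Proposition 3.6(a), we get $1\le\rho_n\le C^nn^{n/10-n'}$. Thus $n'\le n/4$ for large $n$, and the claim follows from Proposition 3.6(b).

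For a good $j$, take the first suitable plan in a fixed enumeration. Let $c^j$ and $y^j$ be given by Lemma 3.5 with $\tau'=\tau_{j-1}$ and $\tau=\tau_j$. We set $y^j=0$ up to $\tau_j$, and we set both processes to zero if $j$ is not good. For good $j$ we have $n^a|Z_{\tau_{j-1}}|\le\sqrt{e_j}$. Therefore
$$\mathbb E\Big[\big(|c^j|_2+\sup_t|y^j_t|\big)^2\Big]\le4\sqrt n\,e_j\,\mathbb P(\tau_j\le T).\tag{3.13}$$

Let $\mu_j=2/n$ if $j$ is among the first $n/2$ good indices, and $\mu_j=0$ otherwise. Put $\mu_*=(1-\sum_j\mu_j)\mathbf 1_{\{\tau_n\le T\}}$. By the claim, $\mu_*=0$ on $\Omega_n$. On $[0,T]$, define
$$\chi^n_t=1-\sum_j\mu_j\mathbf 1_{\{t>\tau_j\}}-\mu_*\mathbf 1_{\{t>\tau_n\}},\qquad u^n=\chi^nu+\sum_j\mu_jc^j.$$
These processes are progressively measurable. We have $\chi^n\equiv1$ on $\{\tau_1=\infty\}$, an event whose probability tends to one. Moreover, $|\chi^nu|_2^2\le e_n$ and each $\Gamma$ lies in $L^8$, so $u^n\in\mathcal A^4$.

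By linearity,
$$Z^{u^n}_t-\chi^n_tZ_t=\sum_j\mu_jy^j_t+\mu_*\mathbf 1_{\{t>\tau_n\}}\Phi_{\tau_n,t}Z_{\tau_n}.$$
The last term is at most $C\mathbf 1_{\Omega_n^c}\Xi([0,T])\sqrt{e_n}$. For the sums, we use $\sum_j\mu_j\le1$, Jensen's inequality and (3.13). The expectation in the theorem is then at most
$$\frac{C}{\sqrt n}\sum_{j=1}^ne_j\,\mathbb P(|u|_2^2\ge e_j)+Ce_n\,\mathbb P(\Omega_n^c)^{1/2}.$$
The sum is at most $2\,\mathbb E|u|_2^2$, because the $e_j$ grow geometrically. The last term tends to zero, because $\log e_n=O(n\log n)$. ∎

### 3.4. Convergence of the truncated problem

We can now state the main result.

**Theorem 3.7.** *Let Assumption 2.1 hold, and consider the LQ problem of Section 3.1. The cost $J$ has a unique minimiser $u^*$ in $\mathcal A$. For each $M$ and all sufficiently large $L$, the polynomial $J^L$ has a unique minimiser in $(\mathbb T^M)^K$. The corresponding signature controls $u^{L,M}$ satisfy*
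$$\lim_{M\to\infty}\lim_{L\to\infty}\ \min_{\mathtt u\in(\mathbb T^M)^K}J^L(\mathtt u)=\lim_{M\to\infty}\lim_{L\to\infty}J(u^{L,M})=\min_{u\in\mathcal A}J(u)$$
*and*
$$\lim_{M\to\infty}\lim_{L\to\infty}\mathbb E\int_0^T|u^{L,M}_t-u^*_t|^2\,\mathrm dt=0.$$

We need one more lemma. Its first part is a case of the universality results in [4, 7], and we include a short proof that covers our whole range of $H$.

**Lemma 3.8.** *The space $\mathcal A_{\rm Sig}$ is dense in $\mathcal A^p$ for every $p\in[2,\infty)$. Distinct tensors define distinct controls.*

*Proof.* Consider the processes $t$ and $S^{i0\cdots0}_{0,t}$ on $([0,T]\times\Omega,\mathrm dt\otimes\mathbb P)$. They determine $t$ and the integrals of $W|_{[0,t]}$ against all polynomials, and hence the stopped path. They therefore generate the progressive $\sigma$-field up to null sets.

Any finite set of these processes has exponential moments. Polynomials in them are thus dense in $L^p$ of the $\sigma$-field they generate. Such polynomials are signature controls by the shuffle identity. Martingale convergence gives density in the progressive $L^p(\mathrm dt\otimes\mathbb P)$, and so in $\mathcal A^p$.

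Now suppose that $\langle\ell,S_{0,t}\rangle$ vanishes almost everywhere. By continuity and the support theorem [15, Chapter 15], it vanishes along every piecewise linear path. (For $D=1$, use (2.1) and the full support of $W$.) Take $k$ pieces with slopes $y_1,\dots,y_k$, and differentiate once in each duration at zero. This gives $\langle\ell,(1,y_1)\otimes\dots\otimes(1,y_k)\rangle=0$. These tensors span level $k$, so $\ell=0$. ∎

*Proof of Theorem 3.7.* Let $\mathcal V=\{u\in\mathcal A:\|u\|_J<\infty\}$. The norm $\|\cdot\|_J$ dominates a multiple of the norm of $\mathcal A$. Convergence in $\mathcal A$ implies uniform convergence of the states in probability. By Fatou's lemma, $\mathcal V$ is therefore a Hilbert space. By (3.3) and the Riesz theorem, $J$ has a unique minimiser $u^*$, and
$$J(u)-J(u^*)=\|u-u^*\|_J^2\qquad\text{for }u\in\mathcal V.\tag{3.14}$$

Let $u\in\mathcal V$, and take $u^n$ and $\chi^n$ from Theorem 3.4. We have
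$$u^n-u=(u^n-\chi^nu)-(1-\chi^n)u,\qquad Z^{u^n}-Z^u=(Z^{u^n}-\chi^nZ^u)-(1-\chi^n)Z^u.$$
In $\|u^n-u\|_J$, the first terms vanish in the limit by Theorem 3.4, and the second terms by dominated convergence. Thus $\mathcal A^4$ is dense in $\mathcal V$. The embedding $\mathcal A^4\subset\mathcal V$ is continuous, so Lemma 3.8 shows that $\mathcal A_{\rm Sig}$ is dense in $\mathcal V$.

By (3.14), the minimiser $u^M$ of $J$ among signature controls of level at most $M$ is the orthogonal projection of $u^*$ in $\mathcal V$. Hence $\|u^M-u^*\|_J\to0$ and $J(u^M)\to J(u^*)$.

It remains to let $L\to\infty$ for fixed $M$. Solve (3.4) recursively and use the identity $S^{v0w}_{0,t}=\int_0^tS^v_{0,s}S^w_{s,t}\,\mathrm ds$. Comparing with (3.2) gives $X^u_t=\sum_w\mathtt X^wS^w_{0,t}$. Moreover, $|\mathtt X^w|\le\lambda_1^{|w|+1}$ for some $\lambda_1\ge1$ depending on $\mathtt u$. The error from truncating at level $L$ is therefore at most $\lambda_12^{-L}\,\Xi_{2\lambda_1}([0,T])$, uniformly in time. By Lemma 2.5, $J^L(\mathtt u)\to J(u)$.

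On the finite-dimensional space $(\mathbb T^M)^K$, pointwise convergence of quadratic polynomials is convergence of their coefficients. By Lemma 3.8, the limit has a positive definite quadratic part. The minimisers are thus unique for large $L$ and converge to the tensor of $u^M$, and the minima converge to $J(u^M)$. ∎

The same density statement makes the first-order condition sufficient, with no extra integrability required of the candidate.

**Corollary 3.9.** *In the setting of Theorem 3.7, a control $u\in\mathcal A$ with $J(u)<\infty$ is optimal if and only if, $\mathrm dt\otimes\mathbb P$-almost everywhere,*
$$R(t)u_t+g(t)+b^\top\mathbb E\Big[\int_t^T\Phi_{t,s}^\top\big(Q(s)X^u_s+f(s)\big)\mathrm ds+\Phi_{t,T}^\top\big(\bar QX^u_T+\bar f\big)\,\Big|\,\mathcal F_t\Big]=0.$$

*Proof.* Finite cost implies that $QX^u$ and $\bar QX^u_T$ are square-integrable. By Fubini's theorem, the identity says that the derivative of $J$ at $u$ vanishes in every bounded direction. Bounded controls are dense in $\mathcal A^4$, and hence in $\mathcal V$. The claim follows from (3.14). ∎

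### 3.5. Beyond fractional noise

For a general driver, removing the two obstacles named in [1] is not enough.

**Proposition 3.10.** *There are a continuous two-dimensional driver $Y$ on $[0,2]$ and an LQ problem of the form in Section 3.1, in the filtration of $Y$, with the following properties. For every $\lambda$, the variable $\Xi_\lambda([0,2])$ has moments of all orders. The space $\mathcal A_{\rm Sig}$ is dense in $\mathcal A^p$ for every $p\in[2,\infty)$. Nevertheless,*
$$\inf_{u\in\mathcal A_{\rm Sig}}J(u)>\inf_{u\in\mathcal A}J(u).$$

*Proof.* Divide $[0,1)$ into the blocks $[1-1/j,\,1-1/(j+1)]$, $j\ge1$. Under a measure $\mathbb Q$, let $Y^1$ be the following continuous martingale, built from time-changed stopped Brownian motions. It is constant on the first half of each block. On the second half of block $j$, it stays within $j^{-2}$ of its starting point and ends with an increment $\pm j^{-2}$. After the first block $\nu$ with a positive increment, it stays constant. Thus $\mathbb Q(\nu=j)=2^{-j}$.

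Let $Y^2$ vanish on $[0,1]$ and equal $5(t-1)\log\nu$ on $[1,2]$. Define $\mathbb P$ by $\mathrm d\mathbb P/\mathrm d\mathbb Q=c\,2^{-\nu}\nu^{-8}$, so that $\mathbb P(\nu=j)=c\,4^{-j}j^{-8}$.

The process $Y^1$ is bounded, and $Y$ is affine on $[1,2]$. Formula (2.1) and Chen's identity give $\Xi_\lambda([0,2])\le C_\lambda\nu^{5\lambda}$. Since $\sup|Y|$ has exponential moments, the density proof of Lemma 3.8 applies unchanged.

For $\vartheta>0$, consider
$$\mathrm dX^1=u\,\mathrm dt,\qquad\mathrm dX^2=X^1\circ\mathrm dY^1+X^2\circ\mathrm dY^2,\qquad X_0=(0,-1),$$
with cost $J(u)=\mathbb E[\vartheta|u|_2^2+|X^2_2|^2]$. Then $X^2_2=\nu^5X^2_1$.

On $\{\nu\ge j\}$, move $X^1$ at constant speed to $2^{j-1}j^2$ during the first half of block $j$, and use no other control. This doubling strategy gains exactly $1$, so $X^2_1=0$. Its energy is at most $C4^\nu\nu^6$, which is $\mathbb P$-integrable. Hence $\inf_{\mathcal A}J\le C\vartheta$.

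A signature control is bounded on $[0,1]$. Under such a control, $X^2$ is a $\mathbb Q$-martingale on that interval, and so
$$1=\big|\mathbb E_{\mathbb Q}[X^2_1]\big|^2\le\mathbb E\Big[\Big(\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\Big)^2\nu^{-10}\Big]\,\mathbb E|X^2_2|^2\le c^{-1}\Big(\sum_jj^{-2}\Big)J(u).$$
This lower bound on $J(u)$ does not depend on $\vartheta$. Taking $\vartheta$ small proves the claim. ∎
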